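# Sharp thresholds for an interval Bayesian MDP to contain the Bayes value

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval Bayesian MDP replaces each unknown transition probability of a finite discounted MDP by its De Robertis–Hartigan posterior interval for the prior measures $[L,kL]$, where $L$ is Lebesgue measure. We determine how large $k$ must be, in the worst case over state spaces, rewards and data, for the resulting value intervals to contain the Bayes values under $L$. Let $\beta$ be the discount factor and $H=1/(1-\beta)$. If every transition has been observed at least once, the posterior mean values of stationary policies are contained for all $\beta$ exactly when $k\ge 3/(3-e)$. If unobserved transitions are allowed, the threshold is asymptotic to $2\log^2H$ as $\beta\uparrow1$. For the Bayes optimal value over history-dependent policies it is asymptotic to $H$, and $k=H$ suffices for every base prior with independent rows. We also find the thresholds for priors whose density with respect to $L$ varies by at most a factor $\kappa$ in each row.

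## 1 Introduction

A Markov decision process (MDP) with an unknown transition matrix can be evaluated by averaging over a posterior distribution (cf. [15, 16]), or by letting the matrix range over an interval of matrices (cf. [11]). The interval model is solved by value iteration on the original state space. In general the Bayesian model is not, even for a fixed policy (cf. [2]).

Iki, Horiguchi, Yasuda and Kurano [7] joined the two approaches. Following De Robertis and Hartigan [4], they estimate each transition probability by the range of its posterior means under all prior measures between Lebesgue measure $L$ and $kL$. They then solve the resulting *interval Bayesian MDP*. The ratio $k$ is left to the user.

Each entry of that model contains the Bayes estimate of the entry. We ask whether the value intervals contain the Bayes values. This is not automatic, because the value is nonlinear in the matrix and because a Bayes optimal policy goes on learning. It can fail for $k=2$ and discount factor $\beta=0.9$, the parameters used in [7].

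Put $H=1/(1-\beta)$. We consider all priors whose density with respect to $L$ changes by at most a factor $\kappa$ when one row of the matrix is changed. The case $\kappa=1$ is the uniform prior alone. The least $k$ that works for all these priors, all finite state and action spaces and all rewards behaves as follows (Theorems 5.2 and 7.1).

| Value to be contained | Observations of each transition | Least $k$ as $\beta\uparrow1$ |
|---|---|---|
| Posterior mean values of stationary policies | at least $m\ge1$ | increases to an explicit constant $K_m(\kappa)$, with $K_1(1)=3/(3-e)$ |
| Posterior mean values of stationary policies | no restriction | $\sim2\kappa^2\log^2H$ |
| Bayes optimal value | at least $m$, for any fixed $m\ge0$ | $\sim\kappa H$ |

The ratio $k=\kappa H$ is sufficient for every $\beta$ and every base prior with independent rows (Theorem 3.1). For stationary policies and the base prior $L$, we also find the smallest valid intervals among consistent entrywise rules (Theorem 5.1).

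Our starting point is Kalikow's averaged transition matrix [8], from the theory of random walks in random environments. Enriquez and Sabot [5] bounded its entries for Dirichlet rows, and their bounds give the sufficiency half of Corollary 5.1 when $\kappa=1$. For a single bandit arm, the one-step optimistic index of Gutin and Farias [6] dominates the Gittins index. That index is a De Robertis–Hartigan upper mean with $k=H$, so Theorem 3.1 can be read as an extension of their bound to general MDPs.

Satia and Lave [16] bounded Bayes values by max–max and max–min values over sets that carry the prior mass. Our intervals need not carry that mass. The optimistic bounds of [1, 10] assume Dirichlet priors. The one in [1] adds as many artificial observations to a row as there are steps in the horizon, so it perturbs the entries little only when the row has been observed many more than $H$ times. The entry intervals of Theorem 3.1 are short after many more than $\log(\kappa H)$ observations. Approximations to the bias of plug-in values are given in [13]. The probability of covering the true value (cf. [12]) is a different question and is not treated here.

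## 2 Notation and basic lemmas

We first fix the model and collect two elementary lemmas.

Let $S=\{1,\dots,n\}$ with $n\ge2$, let $A$ be a finite action set, let $r(i,a)\ge0$ be the reward, and let $0<\beta<1$. A transition matrix $Q=(q_{ij}(a))$ has one row $q_i(a)$ for each pair $(i,a)$. Write $F$ for the deterministic stationary policies and $\Pi$ for all randomized history-dependent policies. With $X_\ell$ and $\Delta_\ell$ the state and action at time $\ell$, put
$$\phi(\pi|Q)_x=E_x^{\pi,Q}\sum_{\ell\ge0}\beta^\ell r(X_\ell,\Delta_\ell),\qquad D_{ia}(Q)=E_x^{\pi,Q}\sum_{\ell\ge0}\beta^\ell 1\{X_\ell=i,\Delta_\ell=a\}.\tag{2.1}$$
Both are continuous in $Q$. Inequalities and extrema of vectors are taken componentwise.

An *interval* $\mathcal Q$ is the set of transition matrices whose entries lie between given bounds. If it is nonempty, put
$$\underline\phi(f)=\min_{Q\in\mathcal Q}\phi(f|Q),\qquad\overline\phi(f)=\max_{Q\in\mathcal Q}\phi(f|Q)\qquad(f\in F).$$
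These are the ends of the value interval computed in [7, Theorem 3.1].

For $k\ge1$ let $\psi_k(y)=\min\{y,ky\}$. For an integrable random variable $Y$, let $\underline\lambda_k(Y)$ be the unique root $\lambda$ of
$$E\,\psi_k(Y-\lambda)=0,\tag{2.2}$$
and let $\overline\lambda_k(Y)=-\underline\lambda_k(-Y)$. These are the lower and upper means of [4], also known as expectiles. Where the denominator is positive, put
$$R_Y(\lambda)=\frac{E(Y-\lambda)^+}{E(\lambda-Y)^+}.\tag{2.3}$$
This function is nonincreasing.

**Lemma 2.1.** (cf. [4])

(i) If $c\le W\le kc$ for a constant $c\ge0$, then $\underline\lambda_k(Y)\,EW\le E[WY]\le\overline\lambda_k(Y)\,EW$. Each bound is attained by some $W$ with values in $\{1,k\}$.

(ii) $\underline\lambda_k(Y)\le\lambda$ if and only if $k\ge R_Y(\lambda)$.

(iii) With $\delta=\frac12E|Y-EY|$, both $EY-\underline\lambda_k(Y)$ and $\overline\lambda_k(Y)-EY$ lie in $[(1-1/k)\delta,\,(k-1)\delta]$.

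*Proof.* By symmetry it suffices to treat $\lambda_0=\underline\lambda_k(Y)$. For (i), we have $W(Y-\lambda_0)\ge c\,\psi_k(Y-\lambda_0)$, with equality when $c=1$ and $W=1+(k-1)1\{Y<\lambda_0\}$. Part (ii) holds because the left side of (2.2) is strictly decreasing in $\lambda$. For (iii), equation (2.2) reads $EY-\lambda_0=(k-1)E(\lambda_0-Y)^+$, and $\delta-(EY-\lambda_0)\le E(\lambda_0-Y)^+\le\delta$. ∎

**Lemma 2.2.** Fix $\pi\in\Pi$ and $x\in S$.

(i) For every $v\in\mathbb R^n$,
$$\phi(\pi|Q)_x-v_x=\sum_{i,a}D_{ia}(Q)\big(r(i,a)+\beta q_i(a)v-v_i\big).\tag{2.4}$$

(ii) There is a function $e_{ia}(Q)\ge0$, not depending on the row $q_i(a)$, with $e_{ia}\le D_{ia}\le He_{ia}$.

(iii) If $\pi=f\in F$ and $a=f(i)$, then $D_{ia}=h_x/(1-\beta q_i(a)h)$ for a vector $h\in[0,1]^n$ that does not depend on $q_i(a)$.

*Proof.* Part (i) follows by telescoping $\beta^\ell v_{X_\ell}$.

Let $\tau$ be the first time at which $(X_\ell,\Delta_\ell)=(i,a)$. The row $q_i(a)$ is not used before $\tau$, so it does not affect the law of $\tau$. The sum defining $D_{ia}$ lies between $\beta^\tau$ and $H\beta^\tau$. This gives (ii) with $e_{ia}=E_x^{\pi,Q}\beta^\tau$.

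For (iii), take $h_j=E_j^{f,Q}\beta^\tau$ and apply the Markov property at the successive visits to $i$. ∎

The data are counts $\sigma_{ij}(a)\in\{0,1,2,\dots\}$ of observed transitions. Under the prior $L$, the posterior makes the rows independent and Dirichlet with parameters $\sigma_{ij}(a)+1$. From now on $E$ denotes expectation under this posterior. In particular,
$$q_{ij}(a)\sim\mathrm{Beta}(s,t),\qquad s=\sigma_{ij}(a)+1,\quad t=\sum_{l\ne j}(\sigma_{il}(a)+1).\tag{2.5}$$
For $Y\sim\mathrm{Beta}(s,t)$ we write $\underline\lambda_k(s,t)$, $\overline\lambda_k(s,t)$ and $R_{s,t}$. Symmetry and Lemma 2.1(i) give
$$\overline\lambda_k(s,t)=1-\underline\lambda_k(t,s)\le ks/(s+t).\tag{2.6}$$
The interval Bayesian MDP of [7] is the interval $\mathcal Q_k$ with entries $[\underline\lambda_k(q_{ij}(a)),\overline\lambda_k(q_{ij}(a))]$. It grows with $k$.

Fix $\kappa\ge1$. Let $\mathcal W_\kappa$ be the set of positive measurable functions $w$ such that $w(Q)\le\kappa w(Q')$ whenever $Q$ and $Q'$ differ in only one row. The priors $wL$ include the interval of measures $[L,\kappa L]$ on the whole matrix. They also include all products of measures taken from such an interval for each row. The Bayes value of $\pi$ under the prior $wL$ is
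$$\phi_w(\pi)=E[w\,\phi(\pi|Q)]/E[w].$$
We study two properties of an interval $\mathcal Q$:

**(S)** $\underline\phi(f)\le\phi_w(f)\le\overline\phi(f)$ for all $f\in F$ and $w\in\mathcal W_\kappa$.

**(O)** $\max_{f\in F}\underline\phi(f)\le\sup_{\pi\in\Pi}\phi_w(\pi)\le\max_{f\in F}\overline\phi(f)$ for all $w\in\mathcal W_\kappa$.

Since $F$ is finite, the maxima in (O) may be restricted to the Pareto optimal policies of [7].

An *$m$-model* is any choice of $n$, $A$, $r$ and counts with all $\sigma_{ij}(a)\ge m$. Let $k^S_m(\kappa,\beta)$ be the infimum of those $k\ge1$ for which $\mathcal Q_k$ satisfies (S) in every $m$-model. Define $k_m^O(\kappa,\beta)$ in the same way from (O).

## 3 Bayes values and interval estimated MDPs

In this section the posterior may be any law with independent rows, and $\mathcal Q_k$ is formed from that law.

Given $\pi$, $x$ and $w$, put $d_{ia}=E[wD_{ia}]/E[w]$. Following Kalikow [8], define the *averaged rows*
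$$\hat q_i(a)=\frac{E[wD_{ia}\,q_i(a)]}{E[wD_{ia}]}\qquad(d_{ia}>0).\tag{3.1}$$
They are probability vectors. Averaging (2.4) gives
$$\phi_w(\pi)_x-v_x=\sum_{d_{ia}>0}d_{ia}\big(r(i,a)+\beta\hat q_i(a)v-v_i\big)\qquad(v\in\mathbb R^n).\tag{3.2}$$

**Lemma 3.1.** Let $\mathcal Q$ be a nonempty interval.

(i) If the averaged rows obey the bounds of $\mathcal Q$ for all $\pi\in F$, $x\in S$ and $w\in\mathcal W_\kappa$, then (S) holds.

(ii) If they do so for all $\pi\in\Pi$, then (O) holds as well.

*Proof.* Complete the averaged rows to a matrix $\hat Q\in\mathcal Q$. If $\pi=f$, take $v=\phi(f|\hat Q)$ in (3.2). Every summand vanishes, so $\phi_w(f)_x=\phi(f|\hat Q)_x$. This proves (S), which implies the left inequality in (O).

For general $\pi$, take $v=\max_f\phi(f|\hat Q)$. By the optimality equation every summand is nonpositive. Hence $\phi_w(\pi)_x\le v_x\le\max_f\overline\phi(f)_x$. ∎

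**Theorem 3.1.** Let the rows be independent and let $k\ge\kappa H$.

(i) $\mathcal Q_k$ satisfies (S) and (O).

(ii) The unique solution $v$ of
$$v_i=\max_{a\in A}\big\{r(i,a)+\beta\,\overline\lambda_k(q_i(a)v)\big\}\qquad(i\in S)\tag{3.3}$$
satisfies $\sup_\pi\phi_w(\pi)\le v\le\max_f\overline\phi(f)$ for every $w\in\mathcal W_\kappa$.

*Proof.* Fix all rows except $q_i(a)$. By Lemma 2.2(ii), the function $W=wD_{ia}$ of the remaining row satisfies $c\le W\le\kappa Hc$, where $c=e_{ia}\inf w$. Apply Lemma 2.1(i) and integrate over the other rows. For every $u\in\mathbb R^n$ this gives
$$\underline\lambda_k(q_i(a)u)\le\hat q_i(a)u\le\overline\lambda_k(q_i(a)u).\tag{3.4}$$
Taking coordinate vectors for $u$ and using Lemma 3.1 proves (i).

The functional $\overline\lambda_k$ is monotone and commutes with adding constants, so the right side of (3.3) is a contraction. By (3.4), its fixed point makes every summand of (3.2) nonpositive. This is the first inequality in (ii).

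By Lemma 2.1(i), $\overline\lambda_k(q_i(a)v)=q'_i(a)v$, where $q_i'(a)$ is the mean of the row under a weight with values in $\{1,k\}$. These rows form a matrix in $\mathcal Q_k$ whose optimal value is $v$. This is the second inequality. ∎

**Remark 3.1.** In this generality $\kappa H$ is exact for every $\beta$. Take one action, $r=(1,0)$, state 2 absorbing, and $q_{12}$ equal to $0$ or $1$ with equal probability. Weight $\kappa$ on $\{q_{12}=0\}$ gives the Bayes value $(\kappa H+1)/(\kappa+1)$ at state 1. The upper value is $1/(1-\beta+\beta/(k+1))$, which is smaller whenever $k<\kappa H$.

**Remark 3.2.** Independence of the base law cannot be dropped. Let the transitions be $1\to2\to3$ with probability $\varepsilon$, and $1\to4$, $2\to4$ otherwise. Let states 3 and 4 be absorbing, with unit reward at state 3 only. The Bayes value at state 1 is $\varepsilon\beta^2H$, while the upper value is at most $(k\varepsilon)^2\beta^2H$.

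**Remark 3.3.** The law $\mathrm{Beta}(s,t)$ is sub-Gaussian with variance proxy $1/(4(s+t+1))$ [14], and a density bounded by $k$ has relative entropy at most $\log k$. So under the prior $L$, both ends of each entry of $\mathcal Q_k$ lie within $\sqrt{\log k/(2(s+t+1))}$ of the posterior mean.

## 4 Beta and gamma distributions

For stationary policies the question will reduce to a single beta variable. This section proves the facts needed about it.

Let $p\sim\mathrm{Beta}(s,t)$ with positive integers $s,t$. For $0\le\beta<1$, let $\mu_\beta(s,t)$ be the unique root $\lambda\in(0,1)$ of
$$E\,\frac{\psi_\kappa(p-\lambda)}{1-\beta+\beta p}=0.\tag{4.1}$$
We use the convention $\underline\lambda_\kappa(0,t)=0$.

**Lemma 4.1.** As $\beta$ increases from $0$ to $1$, $\mu_\beta(s,t)$ decreases strictly from $\underline\lambda_\kappa(s,t)$ to the limit $\underline\lambda_\kappa(s-1,t)$.

*Proof.* Let $\beta<\beta'$ and $\lambda=\mu_{\beta'}(s,t)$. The function $g(p)=(1-\beta'+\beta'p)/(1-\beta+\beta p)$ is strictly increasing, so $g(p)\psi_\kappa(p-\lambda)>g(\lambda)\psi_\kappa(p-\lambda)$ for $p\neq\lambda$. Divide by $1-\beta'+\beta'p$ and integrate. The left side of (4.1) is then positive at $\lambda$, so $\mu_\beta>\mu_{\beta'}$.

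For fixed $\lambda\in(0,1)$, monotone convergence on each side of $\lambda$ shows that the left side of (4.1) tends to $E[\psi_\kappa(p-\lambda)/p]$ as $\beta\uparrow1$. This limit is $-\infty$ if $s=1$. Otherwise it is a positive multiple of the left side of (2.2) for $\mathrm{Beta}(s-1,t)$ and the ratio $\kappa$. ∎

Let $\Gamma_m$ be a gamma variable with shape $m\ge1$ and scale 1, and define
$$K_m(\kappa)=R_{\Gamma_{m+1}}\big(\underline\lambda_\kappa(\Gamma_m)\big).\tag{4.2}$$
Since $\underline\lambda_1(\Gamma_1)=1$, $E(\Gamma_2-1)^+=3/e$ and $E(1-\Gamma_2)^+=3/e-1$, we have $K_1(1)=3/(3-e)$. The next proof counts sign changes in the manner of Karlin and Novikoff [9].

**Lemma 4.2.** Let $m\ge1$. For $s\ge m+1$ and $t\ge1$,
$$R_{s,t}\big(\underline\lambda_\kappa(s-1,t)\big)\le K_m(\kappa).$$
For $s=m+1$ the left side tends to $K_m(\kappa)$ as $t\to\infty$.

*Proof.* Put $\lambda=\underline\lambda_\kappa(s-1,t)$ and $\theta=\underline\lambda_\kappa(\Gamma_m)$. Let $g$ be the density of $Y/\lambda$ for $Y\sim\mathrm{Beta}(s-1,t)$, and let $g_0$ be a positive multiple of the density of $\Gamma_m/\theta$. By (2.2), $\int_1^\infty(y-1)g=\kappa\int_0^1(1-y)g$, and the same holds for $g_0$. We can therefore choose the multiple so that
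$$\int_0^1(1-y)(g-g_0)\,dy=0=\int_1^\infty(y-1)(g-g_0)\,dy.\tag{4.3}$$

The ratio $g/g_0$ is proportional to $y^{s-1-m}(1-\lambda y)^{t-1}e^{\theta y}$ on $(0,1/\lambda)$ and vanishes beyond. It is log-concave, so $\{y>0:g\ge g_0\}$ is a bounded interval. By (4.3) this interval meets both $(0,1)$ and $(1,\infty)$, so its ends satisfy $y_0<1<y_1$.

It follows that $(y-y_0)(g-g_0)\ge0$ on $(0,1)$ and $(y-y_1)(g-g_0)\le0$ on $(1,\infty)$. Together with (4.3), this gives
$$\int_0^1(1-y)\,yg\ge\int_0^1(1-y)\,yg_0,\qquad\int_1^\infty(y-1)\,yg\le\int_1^\infty(y-1)\,yg_0 .$$
Now $yg$ and $yg_0$ are proportional to the densities of $p/\lambda$ and $\Gamma_{m+1}/\theta$. Dividing the second inequality by the first proves the bound.

For fixed $s$, the variable $tp$ converges in law to $\Gamma_s$ with bounded second moments. The roots of (2.2) and the ratios (2.3) therefore converge, which gives the last claim. ∎

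**Lemma 4.3.** As $\beta\uparrow1$, $\ \sup_{t\ge1}R_{1,t}(\mu_\beta(1,t))\sim2\kappa^2\log^2H$.

*Proof.* Put $\Lambda=\log H$, $Y=tp$, $\theta=t\mu_\beta(1,t)$ and $\eta=t(1-\beta)/\beta$. The quantity to be estimated is $R_Y(\theta)$, and (4.1) becomes
$$\kappa E\frac{(\theta-Y)^+}{\eta+Y}=E\frac{(Y-\theta)^+}{\eta+Y}.\tag{4.4}$$
On $(0,1)$ the density $(1-y/t)^{t-1}$ of $Y$ lies between $1-y$ and $1$. Hence, uniformly in $t$,
$$R_Y(z)=1+\frac{EY-z}{E(z-Y)^+}\sim\frac t{t+1}\cdot\frac2{z^2}\qquad(z\downarrow0).\tag{4.5}$$

For the upper bound, it suffices by (4.5) to show that $\theta\ge(1-o(1))/(\kappa\Lambda)$ uniformly in $t$. We may assume that $\theta\le1/(\kappa\Lambda)$ and $\Lambda\ge5$. Since $\log(1+1/\eta)\le\Lambda$ and $\Pr(Y>z)\ge1-z$, equation (4.4) gives
$$\kappa\min\Big\{\theta\Lambda,\frac{\theta^2}{2\eta}\Big\}\ge(1-z)\frac{z-\theta}{\eta+z}\qquad(\theta<z<1).$$
If $\eta>1/\Lambda$, then $z=1/2$ yields $\kappa\theta^2\ge1/(4(\Lambda+1))$, which contradicts $\kappa\theta^2\le\Lambda^{-2}$. So $\eta\le1/\Lambda$, and $z=\Lambda^{-1/2}$ yields $\kappa\theta\Lambda\ge1-o(1)$.

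For the lower bound, fix $t$ and $c>1$, and put $z=c/(\kappa\Lambda)$. With $z$ in place of $\theta$, the right side of (4.4) is at most 1. The left side is at least
$$\kappa(1-z)\big[(z+\eta)\log(1+z/\eta)-z\big]\longrightarrow c .$$
Hence $\theta<z$ for $\beta$ near 1. Apply (4.5), and then let $c\downarrow1$ and $t\to\infty$. ∎

## 5 Posterior analysis of stationary policies

We now return to the prior $L$ and decide which entrywise interval estimates have property (S).

A *rule* assigns to every pair of positive integers $s,t$ an interval $[l(s,t),u(s,t)]\subset[0,1]$. It defines an interval $\mathcal Q$ through (2.5). The rule is *consistent* if $u(s,t)\to0$ as $t\to\infty$ for each $s$. By (2.6), the rule defining $\mathcal Q_k$ is consistent.

**Theorem 5.1.** Fix $\beta$, $\kappa$ and $m\ge0$. A consistent rule yields a nonempty interval satisfying (S) in every $m$-model if and only if
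$$l(s,t)\le\mu_\beta(s,t)\quad\text{and}\quad u(s,t)\ge1-\mu_\beta(t,s)\qquad(s,t\ge m+1).\tag{5.1}$$

*Proof.* (⇐) By Lemma 4.1 the interval contains the posterior mean matrix, so it is nonempty. Fix $f$, $x$, $w$, a pair $(i,a)$ with $d_{ia}>0$, and $j\in S$. Put $p=q_{ij}(a)\sim\mathrm{Beta}(s,t)$, and note that $s,t\ge m+1$.

Condition on the other rows and on the ratios $q_{il}(a)/(1-p)$ for $l\ne j$. These are jointly independent of $p$. By Lemma 2.2(iii),
$$D_{ia}=\frac{h_x}{c_1p+c_0(1-p)}=\frac{h_x\,g(p)}{1-\beta+\beta p},\qquad g(p)=\frac{p+(1-\beta)(1-p)}{c_1p+c_0(1-p)},$$
with constants $c_0,c_1\in[1-\beta,1]$. Since $c_0\ge(1-\beta)c_1$, the function $g$ is nondecreasing.

Let $\lambda=\mu_\beta(s,t)$, and let $c$ be the infimum of $w$ as $p$ varies. Then $c\le w\le\kappa c$, so
$$w\,g(p)(p-\lambda)\ge c\,g(\lambda)\,\psi_\kappa(p-\lambda).$$
By (4.1), the conditional expectation of $wD_{ia}(p-\lambda)$ is nonnegative. Hence $\hat q_{ij}(a)\ge\mu_\beta(s,t)$. The same argument for $1-p$ gives $\hat q_{ij}(a)\le1-\mu_\beta(t,s)$. Lemma 3.1(i) now gives (S).

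(⇒) If (5.1) fails, there are $s,t\ge m+1$ with
$$l^*:=\max\{l(s,t),\,1-u(t,s)\}>\lambda:=\mu_\beta(s,t).$$
Take $n=2$, one action and $r=(1,0)$. Choose the counts so that $p=q_{12}\sim\mathrm{Beta}(s,t)$ and $q_{21}\sim\mathrm{Beta}(m+1,M)$, and let $M\to\infty$.

When $q_{21}=0$, the value at state 1 is $1/(1-\beta+\beta p)$. Every matrix in $\mathcal Q$ has $q_{12}\ge l^*$ and $q_{21}\le u(m+1,M)$, and the last bound tends to 0. Therefore
$$\limsup_{M\to\infty}\overline\phi(f)_1\le\frac1{1-\beta+\beta l^*}.$$
Now take $w=1+(\kappa-1)1\{p<\lambda\}$. Equation (4.1) says that $E[w(p-\lambda)/(1-\beta+\beta p)]=0$. Hence
$$\lim_{M\to\infty}\phi_w(f)_1=\frac1{E[w]}\,E\frac{w}{1-\beta+\beta p}=\frac1{1-\beta+\beta\lambda}.$$
This exceeds the previous bound, so (S) fails for large $M$. ∎

Letting $\beta\uparrow1$ in Lemma 4.1 gives the following.

**Corollary 5.1.** The rule
$$\big[\,\underline\lambda_\kappa(s-1,t),\ 1-\underline\lambda_\kappa(t-1,s)\,\big]\tag{5.2}$$
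satisfies (S) for all models, all data and all $\beta$. Every consistent rule with this property contains (5.2).

Thus the De Robertis–Hartigan intervals become valid once a single count is deleted at each end. For $\kappa=1$, (5.2) is $[\frac{s-1}{s+t-1},\frac s{s+t-1}]$, the bound of Enriquez and Sabot [5]. If the counts are kept and $k$ is enlarged instead, the price is as follows.

**Theorem 5.2.**

(i) For all $m\ge0$ and $0<\beta<1$,
$$k^S_m(\kappa,\beta)=\sup_{s,t\ge m+1}R_{s,t}(\mu_\beta(s,t))>\kappa,\tag{5.3}$$
and the infimum defining $k_m^S$ is attained.

(ii) For $m\ge1$, $k_m^S(\kappa,\beta)$ increases to $K_m(\kappa)$ as $\beta\uparrow1$. So $\mathcal Q_k$ satisfies (S) in all $m$-models for all $\beta$ if and only if $k\ge K_m(\kappa)$.

(iii) $k_0^S(\kappa,\beta)\sim2\kappa^2\log^2H$ as $\beta\uparrow1$.

*Proof.* By (2.6), condition (5.1) for $\mathcal Q_k$ reads $\underline\lambda_k(s,t)\le\mu_\beta(s,t)$ for all $s,t\ge m+1$. Lemma 2.1(ii) turns this into the formula in (5.3). The condition fails for $k=\kappa$ by Lemma 4.1, which completes (i).

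By Lemma 4.1, each term in (5.3) with $s\ge2$ increases to $R_{s,t}(\underline\lambda_\kappa(s-1,t))$ as $\beta\uparrow1$. Lemma 4.2 then gives (ii). It also shows that these terms are at most $K_1(\kappa)$, so (iii) follows from Lemma 4.3. ∎

## 6 A numerical example

Take $\kappa=1$, with $k=2$ and $\beta=0.9$ as in [7]. Use the two-state chain from the proof of Theorem 5.1, with no observation at state 1 and in the limit $M\to\infty$.

Here $\underline\lambda_k(1,1)=1/(1+\sqrt k)$, so the estimate of $q_{12}$ is $[0.414,0.586]$. The value interval at state 1 is $[1.594,\,2.115]$. The Bayes value is $(\log10)/0.9=2.558$, and the upper end reaches it only at $k\approx4.39$.

If $N_m$ is Poisson with mean $m$, then $E(m-\Gamma_{m+1})^+=E(N_m-m-1)^+$. Hence
$$K_m(1)=1+\frac1{E(N_m-m-1)^+}.$$

**Table 6.1:** Least $k$ for property (S), uniformly in $\beta$, when $\kappa=1$

| $m$ | 0 | 1 | 2 | 3 | 5 | 12 | 13 |
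|---|---|---|---|---|---|---|---|
| least $k$ | $\infty$ | 10.649 | 5.587 | 4.131 | 3.027 | 2.054 | 1.998 |

So $k=2$ gives (S) in all $m$-models and for all discount factors exactly when $m\ge13$.

## 7 Interval Bayesian MDPs and the Bayes optimal value

We first show that the factor $\kappa H$ of Theorem 3.1 is asymptotically necessary for (O), even under the prior $L$. We then determine the order of the sample size at which a fixed $k$ becomes sufficient.

Both lower bounds use the following *test model*. Let $p\sim\mathrm{Beta}(s,t)$, $\lambda=\underline\lambda_k(s,t)$ and $\rho=1/(1+\beta\lambda)$. There are two states and two actions.

- At state 1, action 1 (a *trial*) earns 1. It moves to state 2 (a *failure*) with probability $p$ and otherwise stays.
- At state 1, action 2 earns $\rho$ and stays. To *retire* is to use this action forever.
- At state 2, both actions earn 0 and return to state 1.

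For a policy started at state 1, write $D(p)=D_{11}$ for the expected discounted number of trials. If trials never stop, then $D(p)=H/(1+\beta p)$.

**Lemma 7.1.** Let $s,t\ge m+1$. Suppose that some policy $\pi$ in the test model satisfies
$$\kappa E[D(p)(\lambda-p)^+]>E[D(p)(p-\lambda)^+].\tag{7.1}$$
Then $\mathcal Q_k$ violates (O) in some $m$-model.

*Proof.* Put $v=(\rho H,\beta\rho H)$. For every policy, (2.4) shows that the value at state 1 is
$$\rho H+\beta\rho\,D(p)(\lambda-p).$$
This is at most $\rho H$ when $p\ge\lambda$. On the other hand, (7.1) gives $\phi_w(\pi)_1>\rho H$ for $w=1+(\kappa-1)1\{p<\lambda\}$.

Now replace each deterministic row by an unknown row, with count $M$ for the intended transition and count $m$ for the other. As $M\to\infty$, the posteriors of these rows converge to the deterministic rows, and so do their intervals by (2.6). By continuity, $\phi_w(\pi)_1>\max_f\overline\phi(f)_1$ for large $M$. ∎

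The policy in the next proof is a two-stage test, similar to the two-target rule of Bonald and Proutière [3] for infinite-armed bandits.

**Theorem 7.1.** For all fixed $m\ge0$ and $\kappa\ge1$, we have $k_m^O(\kappa,\beta)\le\kappa H$, and $k^O_m(\kappa,\beta)\sim\kappa H$ as $\beta\uparrow1$.

*Proof.* The inequality is Theorem 3.1. For the lower bound, fix $c\in(0,1)$ and $t=m+1$, and choose $s\ge m+2$ with $s/(s+t)>c$. It suffices to prove (7.1) for $k=c\kappa H$ and all $\beta$ near 1.

As $\beta\uparrow1$ we have $\lambda\to0$, and (2.2) gives
$$\kappa H\,E(\lambda-p)^+=\frac{E(p-\lambda)^+}c\longrightarrow\frac s{c(s+t)}>1.\tag{7.2}$$
The density of $p$ is at most $Cp^{s-1}$, and is asymptotic to this at 0, where $C$ depends only on $s$ and $t$. So (7.2) shows that $H\lambda^{s+1}$ has a finite positive limit.

Put $n_1=\lceil\lambda^{-3/4}\rceil$ and $n_2=\lceil\lambda^{-2}\rceil$, and use the following policy.

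1. Make up to $n_1$ trials, and retire at the first failure.
2. If there was no failure, make $n_2$ further trials. Retire if more than $\lambda n_2$ of them fail.
3. Otherwise make trials forever.

We bound the right side of (7.1) stage by stage. The expected number of trials in stage 1 is at most $1/p$, so this stage contributes at most 1. Since $s\ge2$, stage 2 contributes at most
$$n_2E[p(1-p)^{n_1}]\le C\,s!\,n_2\,n_1^{-s-1}=O(\lambda^{1/4}).$$
For $p>\lambda$, Chernoff's inequality bounds the probability of reaching stage 3 by $\exp(-n_2(p-\lambda)^2/(2p))$. Substituting $p=\lambda y$, we find that stage 3 contributes at most
$$CH\lambda^{s+1}\int_1^\infty(y-1)y^{s-1}\exp\Big(-\frac{(y-1)^2}{2\lambda y}\Big)dy .$$
This tends to 0 by dominated convergence. So the right side of (7.1) is at most $1+o(1)$.

For the left side, fix $y\in(0,1)$ and let $p=\lambda y$. Stage 1 is passed with probability tending to 1, because $\lambda n_1\to0$. So is stage 2, by Chebyshev's inequality, because $\lambda n_2\to\infty$. Stage 3 then begins by time $n_1+2n_2=o(H)$. Hence $D(\lambda y)/H\to1$.

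Since $D\le H$, bounded convergence gives $E[D(p)(\lambda-p)^+]\sim H\,E(\lambda-p)^+$. Now (7.2) proves (7.1) for $\beta$ near 1. ∎

So no fixed number of observations removes the linear growth in $H$. When the number of observations grows with $H$, a different bound on the averaged rows takes over.

**Lemma 7.2.** Let $w=1$, $\pi\in\Pi$ and $d_{ia}>0$, and let $q_{ij}(a)\sim\mathrm{Beta}(s,t)$. Put $N=s+t$, $\bar q=s/N$ and $\hat q=\hat q_{ij}(a)$. Then
$$(\hat q-\bar q)^2\le\frac{\beta H\,\hat q(1-\hat q)}{(N+1)^2}.\tag{7.3}$$

*Proof.* Work under the joint law of $Q$ and the trajectory. Let $I_\ell=1\{X_\ell=i,\Delta_\ell=a\}$, and let $M_\ell$ be the conditional mean of $q_{ij}(a)$ given the states and actions up to time $\ell$. Then
$$d_{ia}=\sum_\ell\beta^\ell EI_\ell,\qquad d_{ia}\hat q=\sum_\ell\beta^\ell E[I_\ell M_\ell].$$
The process $M_\ell$ is a martingale with $M_0=\bar q$. By the beta updating formula, the conditional variance of $M_{\ell+1}-M_\ell$ is at most $I_\ell M_\ell(1-M_\ell)/(N+1)^2$. Using Jensen's inequality in the first and last steps,
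$$\begin{aligned}d_{ia}(\hat q-\bar q)^2&\le\sum_\ell\beta^\ell E(M_\ell-M_0)^2=\beta H\sum_\ell\beta^\ell E(M_{\ell+1}-M_\ell)^2\\&\le\frac{\beta H}{(N+1)^2}\sum_\ell\beta^\ell E[I_\ell M_\ell(1-M_\ell)]\le\frac{\beta H\,d_{ia}\,\hat q(1-\hat q)}{(N+1)^2}.\end{aligned}$$
Dividing by $d_{ia}$ gives (7.3). ∎

**Theorem 7.2.** Let $\kappa=1$ and fix $k>1$.

(i) If every pair $(i,a)$ has been observed at least $324\,Hk^2/(k-1)^2$ times, then $\mathcal Q_k$ satisfies (S) and (O).

(ii) There is $c>0$, depending only on $k$, such that for all $\beta$ near 1, $\mathcal Q_k$ violates (O) in some $\lceil cH\rceil$-model.

*Proof.* (i) Use the notation of Lemma 7.2. Let $\omega^2=\bar q(1-\bar q)/(N+1)$ be the variance of the entry, and note that $\omega\ge1/(2(N+1))$. Put $y=|\hat q-\bar q|/\omega$ and $\varepsilon=H/(N+1)$. By assumption, $\sqrt\varepsilon\le(1-1/k)/18$.

Since $\hat q(1-\hat q)\le\bar q(1-\bar q)+|\hat q-\bar q|$, inequality (7.3) gives $y^2\le\varepsilon(1+2y)$. Hence
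$$y\le3\sqrt\varepsilon\le(1-1/k)/6 .$$
The kurtosis of $\mathrm{Beta}(s,t)$ is
$$3+\frac{6[(s-t)^2(N+1)-st(N+2)]}{st(N+2)(N+3)}\le3+\frac{6(s-t)^2}{stN}\le9 .$$
By Hölder's inequality, the number $\delta$ in Lemma 2.1(iii) is therefore at least $\omega/6$. So $\hat q$ obeys the bounds of $\mathcal Q_k$, and Lemma 3.1 applies.

(ii) Take the test model with $s=t=\nu:=\lceil cH\rceil+1$. The standard deviation of $p$ is at most $\nu^{-1/2}$. Lemma 2.1(iii) gives $0\le\frac12-\lambda\le(k-1)\nu^{-1/2}$, and hence $E|p-\lambda|\le k\nu^{-1/2}$.

Make $\nu$ trials, which takes at most $2\nu$ steps. Let $Z$ be the number of failures, so that the updated mean of $p$ is $\tilde p=(\nu+Z)/(3\nu)$. Make trials forever if $\tilde p<\lambda$, and retire otherwise. The function $(\lambda-p)/(1+\beta p)$ is convex in $p$, so the conditional Jensen inequality gives
$$E[D(p)(\lambda-p)]\ge-k\sqrt\nu+\tfrac12H\beta^{2\nu}E(\lambda-\tilde p)^+ .$$

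The central limit theorems for $p$, and for $Z$ given $p$, show that $\sqrt\nu(\tilde p-\frac12)$ converges in law to a centred normal variable $G$ of variance $1/24$. Put $\gamma=E(-k-G)^+>0$. By Fatou's lemma,
$$\liminf_{\beta\uparrow1}\frac{\sqrt\nu}H\,E[D(p)(\lambda-p)]\ge-kc+\tfrac12e^{-2c}\gamma .$$
The right side is positive for small $c$, and Lemma 7.1 completes the proof. ∎

**Remark 7.1.** In [7, Section 7] the counts come from a single trajectory. The counterexamples of Theorem 5.1 and Lemma 7.1 can be put in that form. Add an action with zero reward, and choose its counts so that the total numbers of transitions $1\to2$ and $2\to1$ are equal and positive. The counts are then those of an Euler circuit. The new action does not affect the policy $f$ in Theorem 5.1, and in Lemma 7.1 it adds only nonpositive terms to (2.4). Theorems 5.1, 5.2, 7.1 and 7.2 are therefore unchanged for such data.
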